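# EVERY EXPLICIT RUNGE–KUTTA SAMPLER PROJECTS ONTO THE DATA MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A final Euler step of length $h$ along the empirical velocity field of flow matching lands within $O(h^2)$ of the data manifold. For arbitrary training sets, this projection effect has been established for one idealized step and a compactly supported prior. We prove it for the whole sampler, started from Gaussian noise and integrated by any explicit Runge–Kutta method whose nodes lie within the step. The bound holds for every training set on the manifold, has no factor $\log(1/h)$, and does not depend on the sample size or the ambient dimension. For a manifold of dimension $d$ and reach $\tau$, small $h$, and a sufficiently fine preceding grid, the distance is $O((d+s)h^2/\tau)$ with probability $1-e^{-s}$. This is optimal in all four parameters for every such solver, whatever its classical order. With $N$ uniform steps the distance is $O(N^{-2})$. For the one-step generator, the worst-case expected distance is asymptotically exactly $dh^2/(2\tau)$.

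## 1 INTRODUCTION

A few solver steps along the closed-form flow matching field turn noise into points that lie very close to the data manifold. The paper *Flow Matching Generalizes through Discretization Bias* (Anonymous, n.d.) explains this by observing that a final Euler step returns a local average of training points. Its Theorem 1 bounds the distance from that average to the manifold by $4\kappa r^2h^2$. Here $\kappa$ bounds the curvature, $h$ is the step length, and the prior is supported in a ball of radius $r$.

That theorem does not cover the sampler used in practice. It excludes the Gaussian prior, and any prior with identity covariance in $\mathbb R^D$ has $r^2\ge D$. It uses modified kernel centers. It also treats only one step, whose input must already be within $rh$ of a training point. A numerical trajectory has no such guarantee, because the last steps of a uniform grid change the noise level by constant factors. Does the projection effect survive in the actual algorithm?

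We show that it does. There are three contributions:

1. We prove an $O(h^2)$ projection bound for the complete sampler, with a Gaussian prior, the unmodified field and an explicit Runge–Kutta solver. The intrinsic dimension replaces the ambient one (Theorem 1).
2. We find the sharp leading constant for the one-step generator, uniformly over training sets (Theorem 2).
3. We prove a lower bound for every solver in this class. In particular, raising the order of the solver cannot improve the worst-case order $h^2$ (Theorem 3).

### 1.1 RELATED WORK

Small convex hulls of points on a manifold lie quadratically close to it (Attali et al., 2013). The difficulty here is to show that the sampler averages over a small set. For smooth population densities, second-order denoising errors are studied by Li & Yao (2026), Brosse & Dalalyan (2026) and Zhang (2026). Zhang also treats numerical inputs, under a hypothesis on the solver error multiplied by the Lipschitz constant of the denoiser. Permenter & Yuan (2023) analyze DDIM assuming that the denoiser is an approximate projection. We need neither hypothesis, and we need no density. Alieva et al. (2026) prove that support recovery is robust to score, discretization and initialization errors. Our question is the optimal distance after finitely many steps.

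Total variation bounds that adapt to intrinsic dimension are known for first-order samplers on tailored grids (Liang et al., 2025; Roy et al., 2026). Transferring a geometric estimate through such a bound adds the total variation error to its failure probability. Theorem 1 holds at every confidence level and allows coarse final steps.

Several ideas in our proofs come from earlier work. Azangulov et al. (2024) remove the ambient dimension from posterior estimates using maxima of Gaussian processes, for densities bounded below. Li et al. (2024) track density ratios along deterministic samplers, and Aghapour & Bayraktar (2026) give a pointwise cancellation of the kind used in Lemma 4. Gao & Jiao (2026) control perturbed posteriors through exponential moments. Chen et al. (2023) relate sampling to annealed mean shift, which motivates Lemma 5. Trapping between two modes, the mechanism in our lower bound, is studied by Ashiq et al. (2026) and, for Euler steps, in *Off-Support Geometry* (2027).

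## 2 THE EMPIRICAL VELOCITY FIELD AND ITS DISCRETIZATION

### 2.1 BACKGROUND: THE MANIFOLD AND THE FIELD

Let $\mathcal M\subset\mathbb R^D$ be a compact $C^2$ submanifold without boundary, of dimension $d\ge1$ and reach at least $\tau$. Write $P_x$ for the orthogonal projector onto $T_x\mathcal M$ and $P_x^\perp=I-P_x$. By Federer (1959, Theorem 4.18), the reach condition is equivalent to

$$\|P_x^\perp(y-x)\|\le\frac{\|y-x\|^2}{2\tau}\qquad(x,y\in\mathcal M).\tag{1}$$

The smoothness assumption of Anonymous (n.d.), with parameters $\kappa$ and $R$, implies (1) with $1/(2\tau)=\max\{\kappa,1/R\}$.

Let $\mu$ be any probability measure with support $S\subset\mathcal M$. The main example is the empirical measure of a training set. Let $\Delta$ be the diameter of $S$, and suppose that $S$ is covered by $e^H$ balls of radius $\tau/4$ centered on $\mathcal M$. Both $\Delta$ and $H$ can be bounded in terms of $\mathcal M$ alone.

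The prior is $Z\sim N(0,I_D)$, and $Y\sim\mu$ is independent of $Z$. In the coordinates $\lambda=t/(1-t)$ and $u=x/(1-t)$, the exact flow has the law of $Z+\lambda Y$, whose density we call $p_\lambda$. The posterior of $Y$ is

$$\nu_{\lambda,u}(dy)\propto\exp\big(\lambda\langle u,y\rangle-\lambda^2\|y\|^2/2\big)\,\mu(dy).$$

Its mean $m_\lambda(u)$ and covariance $\Sigma_\lambda(u)$ satisfy $\nabla m_\lambda=\lambda\Sigma_\lambda$. The velocity field is

$$v(t,x)=\frac{m_\lambda(u)-x}{1-t}.$$

For an empirical measure, this is the Empirical Velocity Field (EVF) of Anonymous (n.d.).

### 2.2 RUNGE–KUTTA SAMPLERS: A CLOSED FORM

An explicit tableau with $q$ stages consists of numbers $A_{ij}$, $1\le j<i\le q+1$, with nodes $c_i=\sum_jA_{ij}\in[0,1]$ and $c_{q+1}=1$. We set $A_{ij}=0$ for $j\ge i$. A step from $(t,x)$ to time $t'$ computes

$$X_i=x+(t'-t)\sum_{j<i}A_{ij}\,v\big(t+c_j(t'-t),X_j\big)$$

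and returns $X_{q+1}$.

Fix $\gamma\ge1$ and integers $1\le J\le N$, and set

$$t_k=1-(k/N)^\gamma,\qquad\lambda_k=(N/k)^\gamma-1,\qquad h=(J/N)^\gamma.$$

The sampler starts from $Z$ at $t_N=0$. For $k=N,\dots,J+1$, *step $k$* moves from $t_k$ to $t_{k-1}$ using a main tableau. A *final step* of length $h$ then moves from $t_J$ to $1$ and returns $\hat y$. The final step may use a different tableau. Its nodes $c_1,\dots,c_q$ must be below $1$, since $v(1,\cdot)$ is undefined.

The case $J=\gamma=1$ is the usual sampler with $N$ uniform steps. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\gamma$ and the two tableaux.

**Proposition 1.** *Consider a step starting from $(\lambda,u)$. Let $(\lambda^{(i)},U_i)$ be the coordinates of stage $i$, and let $m_i=m_{\lambda^{(i)}}(U_i)$. Put $\delta=\lambda_{k-1}-\lambda_k$ for step $k$, and $\delta=1+\lambda=1/h$ for the final step. There are deterministic coefficients $\alpha_{ij}=O(1)$ such that*

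$$U_i=u+\delta\sum_{j<i}\alpha_{ij}m_j,\qquad\lambda^{(i)}=\lambda+\delta\sum_{j<i}\alpha_{ij}.\tag{2}$$

- *(i) For step $k$, (2) holds for $i\le q+1$, with $\alpha_{ij}=A_{ij}+O(1/k)$ and $\delta\le C\max\{\lambda,1\}/k$.*
- *(ii) For the final step, (2) holds for $i\le q$, and $\hat y=\sum_i\omega_im_i$. The weights $\omega_i$ depend only on the tableau and sum to $1$.*

Appendix A contains the proof. Euler's method gives $\hat y=m_1$, and the midpoint method gives $\hat y=2m_2-m_1$.

## 3 PROJECTION BY THE DISCRETIZED FLOW

### 3.1 ANALYSIS OF THE FULL SAMPLER: A UNIVERSAL PROJECTION EFFECT

By Proposition 1, the output is an affine combination of posterior means. It is therefore quadratically close to $\mathcal M$ if these posteriors concentrate near a common point. We establish this in two phases. While many steps remain, the numerical law is bounded by a multiple of the exact law outside a rare event. For the remaining steps, a deterministic energy estimate keeps the posteriors concentrated.

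The energy estimate is strongest under an algebraic condition. A *chain* $\pi$ is a sequence $1=i_0<\dots<i_l=q+1$ along which the nodes are nondecreasing. It defines the quadratic form

$$Q_\pi(g)=\sum_{r=0}^{l-1}\sum_{j=1}^q\big(A_{i_{r+1},j}-A_{i_r,j}\big)\,g_{i_r}g_j.$$

Call a tableau *dissipative* if some convex combination of these forms is positive semidefinite. The Euler, midpoint, Heun and classical fourth-order methods are all dissipative (Appendix E).

**Theorem 1 (Projection by the Full Sampler).** *Let $G=H+\Delta^2$ and*

$$d_h=d+\min\big\{G,\ G^2(1+\sqrt H/\tau)\,h^{1/\gamma}\big\}.$$

*There are constants $C$ and $\beta$, depending only on $\gamma$ and the tableaux, such that for every $\mu$, $N$, $J$ and $s\ge0$, with probability at least $1-e^{-s}$,*

$$\operatorname{dist}(\hat y,\mathcal M)\le C\,\frac{(d_h+s)h^2}{\tau}\,\max\Big\{1,\frac{d_h+s}{J}\Big\}^{\beta}.\tag{3}$$

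*If the main tableau is dissipative, one can take $\beta=2\gamma$.*

The proof is in Appendix B. The probability is over the initial noise only, so the training set may be sparse, clustered or adversarial. As $h\to0$, $d_h$ tends to $d$ uniformly over training sets on $\mathcal M$.

When $J\ge d_h+s$, the bound is $C(d_h+s)h^2/\tau$ for every solver. When $J=1$ and the main tableau is dissipative, it is $C(d_h+s)^{2\gamma+1}/(\tau N^{2\gamma})$. Uniform steps thus give the rate $N^{-2}$, and graded steps give any prescribed power of $1/N$.

### 3.2 ANALYSIS OF THE ONE-STEP GENERATOR: THE SHARP CONSTANT

If the input to the last step is drawn from the exact flow, we can also identify the constant.

**Theorem 2 (Sharp One-Step Projection).** *Let $0<t<1$, $h=1-t$, $x_t=hZ+tY$ and $\hat y=x_t+hv(t,x_t)$. There is an absolute constant $C$ such that, whenever $CHh^2\le\tau^2t^2$,*

$$\mathbb E\operatorname{dist}(\hat y,\mathcal M)\le\frac{dh^2}{2\tau t^2}\Big(1+\frac{Cdh^2}{\tau^2t^2}\Big).$$

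*Under the same condition, for every $s\ge0$ the distance is at most $C(d+s)h^2/(\tau t^2)$ with probability at least $1-e^{-s}$. On the $d$-sphere of radius $\tau$, the supremum of the expected distance over finite training sets is $(1+o(1))\,dh^2/(2\tau)$ as $h\to0$.*

See Appendix C for the proof. The factor $r^2\ge D$ in the earlier bound is replaced by the intrinsic dimension.

### 3.3 A LIMIT SHARED BY ALL SOLVERS

**Theorem 3 (Order Barrier).** *Fix any sampler from Section 2.2. Let $d\ge1$, $s\ge1$ and $E=d+s\max\{1,s/J\}^{2\gamma}$, and suppose $Eh^2\le\min\{1,\tau^2\}$. There is a finite training set on a $d$-sphere of radius $\tau$, with $H=0$ and $\Delta\le1$, for which*

$$\mathbb P\Big(\operatorname{dist}(\hat y,\mathcal M)\ge\frac{Eh^2}{C\tau}\Big)\ge e^{-s}.$$

The proof is in Appendix D. These examples have $d_h\le d+1$. Hence, in this range of $h$, (3) is optimal up to a constant for every solver when $J\ge d+s$. For dissipative solvers it is optimal whenever $d\le\max\{J,s\}$. The examples have gaps at the scale of $h$ or larger, so they do not conflict with higher-order results for smooth densities (Zhang, 2026).

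## 4 CONCLUSION

The projection effect holds for the entire discretized flow with a Gaussian prior. Its worst-case order is exactly $h^2$ for every solver considered, and it does not deteriorate with the ambient dimension.

We have not determined the optimal dependence on $d$ when $d$ exceeds both $J$ and $s$. For uniform steps and dissipative solvers it lies between $d$ and $d^3$. Our results concern the closed-form field and the fidelity of its samples. They do not address learned fields or the diversity of the samples.

## A PROOF OF PROPOSITION 1

Let $\eta=(t'-t)/(1-t)$. Then $1+\lambda^{(j)}=(1+\lambda)/(1-c_j\eta)$, and the velocity at stage $j$ is $(1+\lambda^{(j)})m_j-U_j$. Dividing the stage equation by $1-t$ gives

$$(1-c_i\eta)(U_i-u)=\eta\sum_{j<i}A_{ij}\big[(1+\lambda^{(j)})m_j-(U_j-u)\big].\tag{4}$$

Regard the $m_j$ as free variables. By induction,

$$U_i-u=\eta(1+\lambda)\sum_{j<i}\tilde A_{ij}(\eta)\,m_j,$$

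where $\tilde A_{ij}$ is rational, $\tilde A_{ij}(0)=A_{ij}$, and its poles lie among the points $1/c_l$ with $l\le i$. If every $m_j$ equals $y$, then $U_i-u=(\lambda^{(i)}-\lambda)y$ solves (4), with each bracket equal to $(1+\lambda)y$. This gives the second identity in (2).

For step $k\ge2$, we have $\eta=1-(1-1/k)^\gamma\le\min\{\gamma/k,\,1-2^{-\gamma}\}$ and $\delta=(1+\lambda)\eta/(1-\eta)$. So $\alpha_{ij}=(1-\eta)\tilde A_{ij}(\eta)$ satisfies (i).

For the final step, $\eta=1$, and we take $\alpha_{ij}=\tilde A_{ij}(1)$ for $i\le q$. Since $x=hu$,

$$\hat y=h\sum_jA_{q+1,j}\big[(1+\lambda^{(j)})m_j-(U_j-u)\big].$$

As $h(1+\lambda)=1$, this is a linear combination of the $m_j$ whose coefficients depend only on the tableau. It equals $y$ when every $m_j=y$, which proves (ii). $\square$

By (2), the sampler commutes with the translation $y\mapsto y-y_0$, $u\mapsto u-\lambda y_0$. We use this below to place a chosen data point at the origin.

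## B PROOF OF THEOREM 1 (PROJECTION BY THE FULL SAMPLER)

We begin with two geometric facts and a concentration estimate. Lemmas 4 and 5 then treat the early and late steps. All balls $B(x,R)$ are closed.

**Lemma 1 (Affine Averages).** *Let $\nu_i$ be probability measures on $\mathcal M$ with means $m_i$, and suppose $\int\|y-\zeta\|^2d\nu_i\le r^2$ for a common point $\zeta$. If $\sum_i\omega_i=1$ and $\Omega=\sum_i|\omega_i|$, then*

$$\operatorname{dist}\Big(\sum_i\omega_im_i,\mathcal M\Big)\le2\Omega(1+\Omega)^2r^2/\tau.$$

*Proof.* Let $x=\sum_i\omega_im_i$, and let $z$ be a nearest point of $\mathcal M$. Then $x-z$ is normal at $z$, so (1) gives

$$\|x-z\|=\Big\|\sum_i\omega_i\int P_z^\perp(y-z)\,d\nu_i\Big\|\le\frac1{2\tau}\sum_i|\omega_i|\int\|y-z\|^2d\nu_i.\tag{5}$$

Now use $\|y-z\|\le2\|y-x\|$ for $y\in\mathcal M$, together with $\|x-\zeta\|\le\Omega r$. $\square$

**Lemma 2 (Covering).** *For $x\in\mathcal M$ and $0<\varepsilon\le R$, the set $S\cap B(x,R)$ has an $\varepsilon$-net of size at most $(5R/\varepsilon)^d\exp(H\mathbf 1\{R>\tau/4\})$.*

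*Proof.* Boissonnat et al. (2019) show that the angle $\vartheta$ between $T_x\mathcal M$ and $T_y\mathcal M$ satisfies $\sin(\vartheta/2)\le\|x-y\|/(2\tau)$. Hence $\|P_x-P_y\|\le\|x-y\|/\tau$. If $R\le\tau/4$ and $y,y'\in\mathcal M\cap B(x,R)$, then

$$\|P_x^\perp(y'-y)\|\le\frac{\|y'-y\|^2}{2\tau}+\frac R\tau\|y'-y\|\le\frac12\|y'-y\|.$$

An $\varepsilon$-separated subset therefore projects to an $\varepsilon/2$-separated subset of a $d$-dimensional ball of radius $R$. By comparing volumes, it has at most $(1+4R/\varepsilon)^d$ points. If $R>\tau/4$, apply this count in each of the $e^H$ covering balls. A maximal separated subset is a net. $\square$

For $\lambda>0$ and $a\ge1$, call a pair $(y_0,\xi)\in S\times\mathbb R^D$ *$(\lambda,a)$-regular* if

$$\lambda|\langle\xi,y-y_0\rangle|\le a+\lambda^2\|y-y_0\|^2/8\quad\text{for all }y\in S,\tag{6}$$

$$\int e^{-\lambda^2\|y-y_0\|^2/16}\mu(dy)\le e^a\mu\big(B(y_0,\sqrt a/\lambda)\big).\tag{7}$$

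Regular pairs form a closed set, because the mass of a closed ball is upper semicontinuous in its center.

**Lemma 3 (Regular Pairs).** *There is an absolute constant $C_1\ge1$ with the following property. If $s\ge0$, $a\ge C_1(d+s)$ and $\max\{a,\lambda^2\tau^2\}\ge C_1H$, then $(Y,Z)$ is $(\lambda,a)$-regular with probability at least $1-e^{-s}$. Moreover, every $(\lambda,a)$-regular pair satisfies*

$$\int\exp\Big(\frac{\lambda^2\|y-y_0\|^2}{4a}\Big)\,\nu_{\lambda,\xi+\lambda y_0}(dy)\le e^4.\tag{8}$$

*Proof.* Rescale so that $\lambda=1$, and let $R_j=2^j\sqrt a$ for $j\ge0$. Then $d\le R_j^2/C_1$. If $R_j>\tau/4$, then also $H\le16R_j^2/C_1$. By Lemma 2, for $x\in S$ and $\varepsilon\le R_j$, the covering number $\mathcal N_j(\varepsilon)$ of $S\cap B(x,R_j)$ satisfies

$$\log\mathcal N_j(\varepsilon)\le d\log(5R_j/\varepsilon)+16R_j^2/C_1.\tag{9}$$

*Condition (6).* Fix $y_0$, and let $W_j$ be the supremum of $|\langle Z,y-y_0\rangle|$ over $S\cap B(y_0,R_j)$. Dudley's inequality (Vershynin, 2018) gives, for large $C_1$,

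$$\mathbb EW_j\le C\int_0^{R_j}\sqrt{\log\mathcal N_j(\varepsilon)}\,d\varepsilon\le CR_j^2/\sqrt{C_1}\le R_j^2/64.$$

Since $W_j$ is $R_j$-Lipschitz in $Z$, Gaussian concentration gives $\mathbb P(W_j>R_j^2/32)\le e^{-R_j^2/8192}$. These probabilities sum to at most $e^{-s}/2$ for large $C_1$. Outside these events, (6) follows by choosing the least $j$ with $\|y-y_0\|\le R_j$.

*Condition (7).* We use a covering argument familiar from nonparametric regression (Györfi et al., 2002). A ball of radius $R_0/2$ lies inside $B(y_0,R_0)$ for each of its points $y_0$. The $\mu$-integral of $1/\mu(B(y_0,R_0))$ over such a ball is therefore at most $1$. By (9), for every $y\in S$,

$$\int_{B(y,R_j)}\frac{\mu(dy_0)}{\mu(B(y_0,R_0))}\le\mathcal N_j(R_0/2)\le e^{19R_j^2/C_1}.$$

Fubini's theorem and a decomposition into shells give

$$\mathbb E\,\frac{\int e^{-\|y-Y\|^2/16}\mu(dy)}{\mu(B(Y,R_0))}\le e^{19a/C_1}+\sum_{j\ge1}e^{-R_j^2(1/64-19/C_1)}\le2e^{a/2}.$$

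By Markov's inequality, (7) fails with probability at most $2e^{-a/2}\le e^{-s}/2$.

*The moment bound.* Take $y_0=0$, and let $w(y)=e^{\langle\xi,y\rangle-\|y\|^2/2}$. Conditions (6) and (7) give

$$\int e^{\|y\|^2/4}w\,d\mu\le e^{2a}\mu(B(0,R_0)),\qquad\int w\,d\mu\ge e^{-2a}\mu(B(0,R_0)).$$

The ratio is at most $e^{4a}$. Jensen's inequality with exponent $1/a$ gives (8). $\square$

**Lemma 4 (Early Steps).** *Let $T$ be the map $u\mapsto U_{q+1}$ of step $k$. Put $\lambda=\lambda_k$, $\lambda'=\lambda_{k-1}$, $\bar\lambda=\max\{\lambda,1\}$ and*

$$\mathcal G_k(a)=\{\xi+\lambda y_0:\ (y_0,\xi)\text{ is }(\bar\lambda,a)\text{-regular}\}.$$

*There is a constant $C_2$ with the following property. Suppose $1\le a\le k/C_2$, and also $a\ge\Delta^2$ if $\lambda<1$. Then, as measures,*

$$T_\#(\mathbf 1_{\mathcal G_k(a)}\,p_\lambda)\le e^{C_2a^2/k^2}p_{\lambda'}.$$

*Proof.* The set $\mathcal G_k(a)$ is closed, since $S$ is compact. Let $\epsilon=a/k$, which we may take as small as needed, and let $\sigma=\sqrt a/\bar\lambda$. Proposition 1 gives

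$$\delta a/\bar\lambda=O(\epsilon),\qquad\delta\lambda'\sigma^2=O(\epsilon),\qquad\delta^2\sigma^2=O(\epsilon^2).\tag{10}$$

Fix $u\in\mathcal G_k(a)$, and translate so that $y_0=0$ and $u=\xi$. Write $\nu,m,\Sigma$ for the posterior at $(\lambda,u)$, its mean and its covariance. Let $F(y)=1+\|y\|^2/\sigma^2$. By (6), $\bar\lambda|\langle u,y\rangle|\le aF(y)$ on $S$. Also $\int e^{F/4}d\nu\le e^5$. This follows from (8) if $\lambda\ge1$, and from $F\le2$ otherwise. In particular, $\|m\|=O(\sigma)$ and $\operatorname{tr}\Sigma=O(\sigma^2)$.

*Nearby posteriors.* Let $\tilde\lambda\in[\lambda,\lambda']$ and $\|z\|=O(\delta\sigma)$. Then $\tilde\nu=\nu_{\tilde\lambda,u+z}$ is proportional to $e^\phi\nu$, where

$$\phi(y)=(\tilde\lambda-\lambda)\langle u,y\rangle+\tilde\lambda\langle z,y\rangle-\tfrac12(\tilde\lambda^2-\lambda^2)\|y\|^2.$$

By (10), $|\phi|\le C\epsilon F$, so $|e^\phi-1|\le C\epsilon Fe^{F/8}$ for small $\epsilon$. The exponential moment bound now implies $|\int f\,d\tilde\nu-\int f\,d\nu|\le C\epsilon$ whenever $|f|\le F$. Applying this to $y/\sigma$, $\|y\|^2/\sigma^2$ and $\bar\lambda\langle u,y\rangle/a$ yields

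$$\|\tilde m-m\|\le C\epsilon\sigma,\qquad|\operatorname{tr}\tilde\Sigma-\operatorname{tr}\Sigma|\le C\epsilon\sigma^2,\qquad\delta|\langle u,\tilde m-m\rangle|\le C\epsilon^2.\tag{11}$$

*The Jacobian.* Start the step at any point of $B(u,\delta\sigma)$. By induction in (2), every stage is within $O(\delta\sigma)$ of $u$, so (11) applies to every stage posterior. Write $\Sigma_j$ for the stage covariances and $\nabla U_i=I+E_i$. Then

$$E_i=\delta\sum_{j<i}\alpha_{ij}\lambda^{(j)}\Sigma_j(I+E_j).$$

A second induction bounds the nuclear norms by $\|E_i\|_*\le C\epsilon\le1/2$. Since $\sum_j\alpha_{q+1,j}=1$, (10) and (11) give $\operatorname{tr}E_{q+1}=\delta\lambda\operatorname{tr}\Sigma+O(\epsilon^2)$. The power series of the logarithm gives $|\log\det(I+E)-\operatorname{tr}E|\le\|E\|_*^2$ when $\|E\|_*\le1/2$. Thus

$$\log\det\nabla T(u)=\delta\lambda\operatorname{tr}\Sigma+O(\epsilon^2).\tag{12}$$

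The bound $\|\nabla T-I\|\le1/2$ also shows that $T$ is injective on $B(u,\delta\sigma)$.

*Injectivity on $\mathcal G_k(a)$.* Write $T(u)=u+\delta\bar m(u)$, where $\bar m=\sum_j\alpha_{q+1,j}m_j$. By (11), $\|\bar m-m_\lambda\|\le C\epsilon\sigma$ throughout $\mathcal G_k(a)$. Suppose $T(u)=T(u')$ with $u'$ in this set. The map $m_\lambda$ is monotone because $\nabla m_\lambda\succeq0$. Therefore

$$\|u-u'\|\le\|u-u'+\delta(m_\lambda(u)-m_\lambda(u'))\|\le C\epsilon\delta\sigma\le\delta\sigma.$$

Local injectivity now gives $u=u'$.

*The density.* We have $T(u)-\lambda'y=(u-\lambda y)+\delta(\bar m-y)$. Jensen's inequality under $\nu$ gives

$$\begin{aligned}\log\frac{p_\lambda(u)}{p_{\lambda'}(T(u))}&\le\int\Big[\delta\langle u-\lambda y,\bar m-y\rangle+\frac{\delta^2}2\|\bar m-y\|^2\Big]d\nu\\&=\delta\lambda\operatorname{tr}\Sigma+\delta\langle u-\lambda m,\bar m-m\rangle+O(\delta^2\sigma^2)\\&=\delta\lambda\operatorname{tr}\Sigma+O(\epsilon^2).\end{aligned}$$

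By (12), $p_\lambda\le e^{C\epsilon^2}(p_{\lambda'}\circ T)\det\nabla T$ on $\mathcal G_k(a)$. Since $T$ is injective there, a change of variables completes the proof. $\square$

From now on, $u_k$ denotes the sampler's state at time $t_k$ in the coordinate $u$.

**Lemma 5 (Late Steps).** *Let $J\le K\le N/2$, and suppose $u_K=\xi+\lambda_Ky_0$ for a $(\lambda_K,a)$-regular pair $(y_0,\xi)$. Then*

$$\operatorname{dist}(\hat y,\mathcal M)\le Cah^2(K/J)^\beta/\tau$$

*for a constant $\beta\ge2\gamma$. If the main tableau is dissipative, one can take $\beta=2\gamma$.*

*Proof.* Translate so that $y_0=0$, and note that $\lambda_K\ge\frac12(N/K)^\gamma\ge1$.

*The energy.* Put $\lambda_\circ=\lambda_K/2$ and

$$V(y)=\lambda_\circ^2\|y\|^2/2-\lambda_\circ\langle\xi,y\rangle+a/2.$$

By (6), $\lambda_K^2\|y\|^2/16\le V\le a+3\lambda_K^2\|y\|^2/16$ on $S$. Let $\mu_\circ$ be the probability measure proportional to $e^{-V}\mu$. For $\lambda\ge\lambda_K$, write states as $u=\xi+(\lambda-\lambda_\circ)\zeta$. Completing the square gives

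$$\nu_{\lambda,u}(dy)\propto\exp\Big(-\lambda(\lambda-\lambda_\circ)\Big[\frac{\|y-\zeta\|^2}2+\frac{V(y)}{\lambda\lambda_\circ}\Big]\Big)\mu_\circ(dy).$$

By the Gibbs variational principle, $\nu_{\lambda,u}$ attains the minimum over probability measures in

$$\Psi_\lambda(\zeta)=\min_\nu\Big\{\int\Big[\frac{\|y-\zeta\|^2}2+\frac{V(y)}{\lambda\lambda_\circ}\Big]d\nu+\frac{\mathrm{KL}(\nu\|\mu_\circ)}{\lambda(\lambda-\lambda_\circ)}\Big\}.$$

Both $V$ and the divergence are nonnegative. Hence $\Psi_\lambda(\zeta)$ is nonincreasing in $\lambda$, and

$$\int\|y-\zeta\|^2d\nu_{\lambda,u}\le2\Psi_\lambda(\zeta).\tag{13}$$

Using the minimizer at $\zeta$ as a competitor at $\zeta'$ gives

$$\Psi_\lambda(\zeta')\le\Psi_\lambda(\zeta)-\langle m_\lambda(u)-\zeta,\zeta'-\zeta\rangle+\tfrac12\|\zeta'-\zeta\|^2.\tag{14}$$

By (13) and (14), $\sqrt{2\Psi_\lambda}$ is $1$-Lipschitz.

At time $t_K$ we have $\zeta=0$. On $S\cap B(0,\sqrt a/\lambda_K)$ we have $V\le2a$, so by (7) this ball has $\mu_\circ$-mass at least $e^{-3a}$. Taking $\nu$ to be $\mu_\circ$ conditioned on the ball gives

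$$\Psi_{\lambda_K}(0)\le11a/\lambda_K^2\le44\,ah^2(K/J)^{2\gamma}.\tag{15}$$

*One step.* Consider a step from $(\lambda,\zeta)$. Put $r=\sqrt{2\Psi_\lambda(\zeta)}$, $g_j=m_j-\zeta$ and $\theta=\delta/(\lambda-\lambda_\circ)$. Then $\theta\le C/k$ for step $k$, and $\theta\le4$ for the final step. By (2), the stage coordinates satisfy

$$\zeta_i-\zeta=\frac{\delta}{\lambda^{(i)}-\lambda_\circ}\sum_{j<i}\alpha_{ij}g_j.\tag{16}$$

Monotonicity and the Lipschitz bound give $\sqrt{2\Psi_{\lambda^{(i)}}(\zeta_i)}\le r+\|\zeta_i-\zeta\|$. By (13), the stage posterior $\nu_i$ satisfies

$$\|g_i\|\le\Big(\int\|y-\zeta\|^2d\nu_i\Big)^{1/2}\le r+2\|\zeta_i-\zeta\|.$$

Induction over the stages now gives

$$\|\zeta_i-\zeta\|\le C\theta r,\qquad\int\|y-\zeta\|^2d\nu_i\le Cr^2.\tag{17}$$

Thus step $k$ multiplies the energy by at most $1+C/k$. The product of these factors over $J<k\le K$ is at most $(K/J)^C$.

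*Dissipative tableaux.* For step $k$, the prefactor in (16) lies between $\theta/(1+\theta)$ and $\theta$. Consequently,

$$\zeta_i-\zeta=\theta\sum_jA_{ij}g_j+O(r/k^2),\qquad m_i-\zeta_i=g_i+O(r/k).$$

Apply (14), followed by monotonicity in $\lambda$, along each link of a chain $\pi$. Summing gives

$$\Psi_{\lambda_{k-1}}(\zeta_{q+1})\le\Psi_{\lambda_k}(\zeta)-\theta Q_\pi(g)+O(r^2/k^2),$$

where products in $Q_\pi$ are read as inner products. A positive semidefinite form remains nonnegative on vectors, by summing over coordinates. Averaging over chains therefore shows that the energy grows by a factor of at most $1+C/k^2$. The product of these factors is bounded.

Finally, apply Lemma 1 to the final step, using (17) and Proposition 1(ii). Together with (15) and the growth bounds, this proves the lemma. $\square$

**Proof of Theorem 1.** Let $L\ge3$ be a constant to be chosen. Set

$$\Lambda=\max\{1,\sqrt{C_1H}/\tau\},\qquad b=d+s+\min\{G,\,LG^2\Lambda J/N\},\qquad K=\max\{J,\lceil Lb\rceil\}.$$

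Once $L$ is fixed, $b\le C(d_h+s)$ and $K/J\le C\max\{1,b/J\}$. It therefore suffices to bound the distance by $Cbh^2(K/J)^\beta/\tau$.

We need two consequences of these definitions:

$$k\ge\max\{K,N/(2\Lambda)\}\ \Longrightarrow\ k\ge\tfrac L2\max\{G,G^2/b\},\tag{18}$$

$$K\ge N/(2\Lambda)\ \Longrightarrow\ G\le4b.\tag{19}$$

Both are immediate if $b\ge G$. Otherwise $b\ge LG^2\Lambda J/N$, so $k\ge N/(2\Lambda)$ implies $k\ge LJG^2/(2b)\ge LJG/2$. This proves (18). Taking $k=K\le2LJb$ proves (19).

If $K>N/2$, then (19) gives $\Delta^2\le4b$. Lemma 1 with $r=\Delta$ then gives the deterministic bound $Cb/\tau\le Cb(K/N)^{2\gamma}/\tau=Cbh^2(K/J)^{2\gamma}/\tau$.

Now suppose $K\le N/2$. Let $s_K=2b$, and let $s_k=2b+2\log k$ for $K<k\le N$. For $K\le k\le N$, put

$$G_k=G\,\mathbf 1\{\lambda_k<\Lambda\},\qquad a_k=C_1(d+s_k+G_k),\qquad\mathcal G_k=\mathcal G_k(a_k).$$

Either $\lambda_k^2\tau^2\ge C_1H$ or $a_k\ge C_1H$. Lemma 3 therefore shows that $\mathcal G_k^c$ has $p_{\lambda_k}$-mass at most $e^{-s_k}$. Also, $a_k\ge\Delta^2$ whenever $\lambda_k<1$.

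If $\lambda_k<\Lambda$, then $N/k\le1+\lambda_k<2\Lambda$. So (18) gives $G_k/k\le2/L$ and $\sum_{k>K}G_k^2/k^2\le4b/L$. Since $K\ge Lb\ge L$, it follows that

$$\max_{k>K}\frac{a_k}k\le C\,\frac{\log L}L,\qquad\sum_{k>K}\frac{a_k^2}{k^2}\le Cb\,\frac{\log^2L}L,$$

with $C$ independent of $L$. Choose $L$ so that these bounds are at most $1/C_2$ and $b/C_2$, respectively.

Let $\Gamma_k$ be the law of $u_k$ restricted to the event that $u_j\in\mathcal G_j$ for all $j>k$. Then $\Gamma_N=p_{\lambda_N}$, and $\Gamma_{k-1}$ is the image of $\mathbf 1_{\mathcal G_k}\Gamma_k$ under step $k$. Iterating Lemma 4 gives $\Gamma_k\le e^bp_{\lambda_k}$ for all $k\ge K$. Splitting according to the first exit from these sets,

$$\mathbb P(u_K\notin\mathcal G_K)\le\sum_{k=K}^N\Gamma_k(\mathcal G_k^c)\le e^{-b}\Big(1+\sum_{k>K}k^{-2}\Big)\le2e^{-b}\le e^{-s}.$$

By (19), $a_K\le Cb$. On the event $u_K\in\mathcal G_K$, Lemma 5 gives the required bound. $\square$

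## C PROOF OF THEOREM 2 (SHARP ONE-STEP PROJECTION)

**Upper bounds.** Here $\lambda=t/h$, and $\hat y$ is the mean of $\nu=\nu_{\lambda,Z+\lambda Y}$. Let $\Sigma$ be its covariance, and put

$$W=\operatorname{tr}\Sigma,\qquad W_4=\int\|y-Y\|^4d\nu,\qquad\varrho=\operatorname{dist}(\hat y,\mathcal M).$$

Inequality (5) gives $\varrho\le(W+\varrho^2)/(2\tau)$, and clearly $\varrho^2\le W$. Hence

$$\varrho\le\frac W\tau,\qquad\varrho\le\frac W{2\tau}+\frac{W^2}{2\tau^3}.\tag{20}$$

Apply Lemma 3 with $a=C_1(d+s)$. By (8), $W^2\le W_4\le C(d+s)^2/\lambda^4$ with probability at least $1-e^{-s}$. This proves the tail bound. Integrating in $s$ gives $\mathbb EW_4\le Cd^2/\lambda^4$.

Split $W$ into its tangential and normal parts at $Y$. By (1),

$$\operatorname{tr}(P_Y^\perp\Sigma)\le\int\|P_Y^\perp(y-Y)\|^2d\nu\le\frac{W_4}{4\tau^2}.$$

Gaussian integration by parts, conditional on $Y$, gives

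$$\lambda\,\mathbb E\operatorname{tr}(P_Y\Sigma)=\mathbb E\langle P_YZ,\hat y-Y\rangle\le\sqrt{d\,\mathbb EW},$$

because $\mathbb E\|\hat y-Y\|^2=\mathbb EW$. Thus $X=\lambda^2\mathbb EW$ satisfies $X\le\sqrt{dX}+Cd^2/(\lambda\tau)^2$. Since $\sqrt{dX}\le(d+X)/2$, we obtain $X\le d+Cd^2/(\lambda\tau)^2$. Taking expectations in the second inequality of (20) proves the bound on the mean.

**Sharpness.** Let $\mu$ be uniform on the sphere of radius $\tau$ centered at $0\in\mathbb R^{d+1}$. Under $\nu_{\lambda,u}$, the angle $\vartheta$ between $y$ and $u$ has density proportional to $e^{\chi\cos\vartheta}\sin^{d-1}\vartheta$, where $\chi=\lambda\tau\|u\|$. By symmetry, $\varrho=\tau\int(1-\cos\vartheta)\,d\nu$. Laplace's method gives $\chi\varrho/\tau\to d/2$ as $\chi\to\infty$.

At $u=Z+\lambda Y$, we have $\chi/(\lambda\tau)^2\to1$ almost surely as $\lambda\to\infty$. Fatou's lemma gives $\liminf\lambda^2\mathbb E\varrho\ge d/(2\tau)$.

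For fixed $\lambda$, take empirical measures converging weakly to $\mu$. Their functions $m_\lambda$ and $p_\lambda$ converge pointwise, and the distance is bounded. By Scheffé's lemma and dominated convergence, their expected distances converge. The supremum over finite training sets therefore obeys the same lower bound. $\square$

## D PROOF OF THEOREM 3 (ORDER BARRIER)

We will choose $j\in\{1,d\}$ and $w>0$ with $jw\le E/64$. Let $\ell=h\sqrt w$, and take the training set

$$S=\{-\ell,\ell\}^j\times\{0\}\subset\mathbb R^{d+1}.$$

It lies on the sphere $\mathcal M$ of radius $\tau$ centered at $\sqrt{\tau^2-j\ell^2}\,e_{d+1}$. Its diameter is at most $\min\{1,\tau\}/4$, so we may take $H=0$. By Proposition 1, $\hat y\in\mathbb R^j\times\{0\}$. Hence

$$\|\hat y\|^2\le\frac{j\ell^2}4\quad\Longrightarrow\quad\operatorname{dist}(\hat y,\mathcal M)=\tau-\sqrt{\tau^2-j\ell^2+\|\hat y\|^2}\ge\frac{3jwh^2}{8\tau}.\tag{21}$$

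Write $|u|$ for the norm of the first $j$ coordinates of $u$. The first $j$ coordinates of $m_\lambda(u)$ are $\ell\tanh(\lambda\ell\langle u,e_i\rangle)$, so $\|m_\lambda(u)\|\le\lambda\ell^2|u|$. For step $k$, we have $\delta\lambda_{k-1}\ell^2\le CwJ^{2\gamma}/k^{2\gamma+1}$. Induction in (2) gives

$$|u_{k-1}|\le\big(1+CwJ^{2\gamma}/k^{2\gamma+1}\big)^q\,|u_k|.$$

The same induction for the final step gives $\|\hat y\|\le C\sqrt w\,(1+Cw)^C\ell\,|u_J|$.

Let $\psi(w)=\min\{w,(wJ^{2\gamma})^{1/(2\gamma+1)}\}$. Then

$$\sum_{k>J}\log\big(1+CwJ^{2\gamma}/k^{2\gamma+1}\big)\le C\psi(w).$$

The bound by $Cw$ follows from $\log(1+x)\le x$. The other bound follows by comparing the sum with the integral over $(0,\infty)$ and rescaling. Since also $\log(1+Cw)\le C\psi(w)$, we obtain

$$\|\hat y\|\le C\sqrt w\,e^{C\psi(w)}\,\ell\,|Z|.\tag{22}$$

**The dimension term.** Take $j=d$, and let $w\le1/64$ be a sufficiently small constant. With probability at least $1/2\ge e^{-s}$, we have $|Z|^2\le2d$. Then (21) and (22) give a distance of at least $dh^2/(C\tau)$.

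**The confidence term.** Take $j=1$ and $w\ge1$. Then $\psi(w)\ge1$ and $\sqrt w\le e^{C\psi(w)}$. By (22), $\mathbb P(\|\hat y\|\le\ell/2)\ge e^{-C_3\psi(w)}$ for a constant $C_3\ge64$. If $s\ge C_3$, put $s'=s/C_3$ and $w=s'\max\{1,s'/J\}^{2\gamma}$. Then $1\le w\le E/64$ and $\psi(w)\le s'$. By (21), with probability at least $e^{-s}$ the distance is at least $s\max\{1,s/J\}^{2\gamma}h^2/(C\tau)$.

If $s<C_3$, then $E\le Cd$ and the first example suffices. Otherwise, use the example corresponding to the larger of the two terms in $E$. $\square$

## E DISSIPATIVITY OF THE STANDARD SOLVERS

For the chain through all stages, the Euler, midpoint and Heun methods give the respective forms

$$g_1^2,\qquad\tfrac12g_1^2-\tfrac12g_1g_2+g_2^2,\qquad g_1^2-\tfrac12g_1g_2+\tfrac12g_2^2.$$

Each is positive definite.

The classical fourth-order method has $A_{21}=A_{32}=1/2$, $A_{43}=1$ and last row $(1,2,2,1)/6$. The average of the forms for the chains $(1,2,3,4,5)$ and $(1,2,3,5)$ has matrix

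$$\frac1{24}\begin{pmatrix}12&-6&1&1\\-6&12&-4&2\\1&-4&16&-3\\1&2&-3&2\end{pmatrix}.$$

The integer matrix has leading principal minors $12$, $108$, $1572$ and $1440$, so it is positive definite. $\square$
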